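# Smooth densities with power tails, and gamma laws of shape at least one, are sums of independent discrete random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential random variable has independent binary digits, so it can be generated by adding independent discrete random variables. We ask which other laws can be generated in this way. We prove that this holds for every positive continuous density on the line whose tails are comparable to powers and whose characteristic function is smooth and rapidly decreasing near infinity, together with all its derivatives. Examples are the Cauchy and Student laws, and the non-Gaussian stable laws that are not totally skewed. The summands take dyadic rational values. With probability as close to one as we wish, they are consecutive blocks of binary digits of their sum. At every small dyadic accuracy, the total entropy of the summands to be generated exceeds the lower bound of Devroye and Gravel by an arbitrarily small prescribed constant. The corresponding statement for exponential tails is false. We also prove that a gamma law is a sum of independent discrete random variables if and only if its shape parameter is at least one.

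## List of symbols

1. $\mathbf P$ and $\mathbf E$ denote probability and expectation. A random variable is *discrete* if it takes countably many values.
2. $H(Z)$ is the binary entropy of a discrete $Z$, and $H(f)$ is the binary differential entropy of a density $f$.
3. $T$ is the number of unbiased random bits read by an algorithm.
4. $[x]_k=2^{-k}\lfloor 2^kx\rfloor$, $\;x\bmod h=x-h\lfloor x/h\rfloor$, and $x^{\pm}=\max\{0,\pm x\}$.
5. $\hat\mu(t)=\int e^{itx}\mu(dx)$. A function is identified with the measure of which it is the density, and $\delta_x$ is the unit mass at $x$.
6. $w(x)=(1+x^+)^{-\alpha_+}(1+x^-)^{-\alpha_-}$, where $\alpha_+,\alpha_->1$ are fixed.
7. $c$ and $C$ are positive constants that may change from line to line.

## 1 Introduction

Let $X$ be a real random variable with density $f$. An *$\epsilon$-sampling algorithm* for $X$ reads $T$ unbiased independent bits and returns a value $Y$ that can be coupled with $X$ so that $|X-Y|\le\epsilon$ almost surely. Devroye and Gravel [4] proved that if $H(\lfloor X\rfloor)<\infty$, then every such algorithm has
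$$\mathbf E(T)\ \ge\ H(f)+\log_2\frac1{2\epsilon}.\tag{1}$$

The last method in their paper is a convolution method. An exponential variable is a geometric variable plus a series of independent scaled Bernoulli variables. One generates the terms that matter at accuracy $\epsilon$ and adds them. This raises the question of how far the method reaches, and at what cost in random bits.

**Definition 1.** A law is *convolutional* if it is the law of an almost surely convergent series of independent discrete random variables.

Most earlier work starts from the summands and studies the sum. Jessen and Wintner [6] showed that a convolutional law is of pure type, and Kakutani's theorem [7] decides the type when the summands are binary digits. See [14] for recent work on redundant digits.

Less is known when the sum is prescribed, and what is known suggests rigidity. For a sufficiently regular density, independent binary digits force a piecewise exponential form (Chatterji [1], Marsaglia [13]). The factors of the uniform law were determined by Lewis [11]. By Cramér's theorem [3], the normal law has no nondegenerate discrete summand at all. The general theory is in Linnik and Ostrovskii [12]. Herbst, Møller and Svane [5] showed that the digits of a regular density can be made fair after a random index, but that representation is a mixture, not a sum of independent terms.

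Finite sums of scaled exponentials, such as the Laplace law and the gamma laws of integer shape, are clearly convolutional. We know of no earlier result that decides the matter for the Cauchy law or for the gamma law of shape $3/2$.

**Definition 2.** The class $\mathcal F$ consists of the continuous probability densities $f$ on $\mathbb R$ such that

1. $cw\le f\le Cw$ for some $c,C>0$;
2. outside some bounded interval, $\hat f$ is infinitely differentiable and $\hat f^{(i)}(t)=O(|t|^{-n})$ for all $i,n\ge0$.

The second condition holds if $f$ is smooth and $f^{(n)}(x)=O(|x|^{-n}w(x))$ at infinity for every $n$, because $t^n\hat f(t)$ then has $n$ bounded derivatives. So, for suitable $\alpha_\pm$, the class contains the Student densities and every positive rational density. By their known tails and characteristic functions, it also contains the stable densities with index in $(0,2)$ and skewness in $(-1,1)$.

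Our main result, proved as theorem 2 and corollary 1, is the following.

**Theorem.** *Every $f\in\mathcal F$ is convolutional. Given $\eta>0$, the summands $X_1,X_2,\ldots$ and integers $k_1<k_2<\cdots$ can be chosen so that $X=\sum_jX_j$ has the following properties.*

1. *With probability at least $1-\eta$, we have $X_1+\cdots+X_n=[X]_{k_n}$ for all $n$.*
2. *For every $k\ge k_1$, each $X_j$ can be replaced by a function $Y_j$ of $X_j$ so that almost surely only finitely many $Y_j$ are nonzero and $0\le X-\sum_jY_j\le2^{-k}$, while*
$$\sum_jH(Y_j)\le H(f)+k+2\eta .$$

For $\epsilon=2^{-k-1}$, the right side of (1) is $H(f)+k$. Thus independence of the summands costs almost no entropy. The rigidity of independent digits disappears on $\mathcal F$ once each block may, with small probability, write outside its own positions. This is an existence theorem. The summands have infinite supports, and we make no claim of practical efficiency.

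The proof splits off one summand at a time. Let $\nu$ be a discretization of $f$ with mesh $h$, and let $u$ be the uniform density on $[0,h]$. Then $f$ is close to $\nu*u$. The transform $\hat\nu$ is large only near the multiples of $2\pi/h$, and $\hat u$ vanishes at the nonzero multiples. At every high frequency one of the two factors is therefore small, and it can be adjusted to make the product exactly $\hat f$. The heavy tails absorb these adjustments without loss of positivity. Two difficulties remain: the adjustment must pass from one factor to the other, and the first factor must end up discrete.

Upgrading an approximate identity to an exact convolution factor is the theme of Cohen's factorization theorem [2]. Discrete measures with a prescribed Fourier transform on an interval are used to build tilings in [10]. Our construction is in the same spirit, although it uses neither result.

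Section 2 treats the class $\mathcal F$. Section 3 shows that the theorem fails for exponential tails and for densities with a single pole, and that the gamma law of shape $a$ is convolutional exactly when $a\ge1$.

## 2 Densities with power tails

Section 2.1 collects elementary estimates. Sections 2.2 and 2.3 deal with the two difficulties just mentioned. We split off one summand in section 2.4, iterate in section 2.5, and count random bits in section 2.6.

### 2.1 Norms

Put $r=\lceil\max\{\alpha_+,\alpha_-\}\rceil$ and $\sigma=\min\{1,\alpha_+-1,\alpha_--1\}$. Define
$$\|v\|=\sup_x\frac{|v(x)|}{w(x)},\qquad N(\Theta)=\sum_{i=0}^r\int|\Theta^{(i)}(t)|\,dt .$$
We have
$$w(x-y)\le(1+|y|)^{2r}w(x),\qquad \|v*v'\|\le C\|v\|\,\|v'\|.\tag{2}$$
The second inequality follows from $(w*w)(x)\le2w(x/2)\int w$.

If $\Theta$ is smooth and $N(\Theta)<\infty$, then $r$ integrations by parts show that $\Theta=\hat v$ for a continuous $v$ with
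$$\|v\|\le CN(\Theta).\tag{3}$$
Whenever we invert a transform below, it satisfies $\Theta(-t)=\overline{\Theta(t)}$, so $v$ is real.

For an integer-valued random variable $J$, let $\Lambda(J)=\mathbf E\log_2(1+|J|)$. Then $\Lambda$ is subadditive and $\mathbf P\{J\ne0\}\le\Lambda(J)$. Gibbs' inequality gives $H(J)\le s\Lambda(J)+\log_2\sum_{n\in\mathbb Z}(1+|n|)^{-s}$ for every $s>1$. Optimizing over $s$, we get a nondecreasing function $\omega$ with
$$H(J)\le\omega(\Lambda(J)),\qquad \lim_{x\to0^+}\omega(x)=0.\tag{4}$$

Finally, fix an even smooth function $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$, and define $\kappa_L$ by $\hat\kappa_L(t)=\chi(t/L)$.

### 2.2 Passing a function from one factor to the other

The next lemma joins the factorizations $\varphi=1\cdot\varphi$ and $\varphi=\varphi\cdot1$. It makes no assumption on the zeros of $\varphi$.

**Lemma 1.** *Let $\varphi:[-2,2]\to\mathbb C$ be smooth, with $|\varphi^{(i)}|\le1$ for $0\le i\le2r$. Then $\varphi=AB$ for smooth functions $A$ and $B$ such that $A=1$ near $-2$, $B=1$ near $2$, and $|A^{(i)}|,|B^{(i)}|\le C$ for $0\le i\le r$. The constant depends only on $r$.*

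*Proof of lemma 1.* Define $\ell\in[0,1]$ by $\ell^{2r}=\max_{[-1,1]}|\varphi|$.

If $\ell=0$, let $A$ fall from $1$ to $0$ inside $(-1,0)$ and equal $\varphi$ on $[0,2]$. Let $B$ equal $\varphi$ on $[-2,0]$ and rise from $0$ to $1$ inside $(0,1)$.

Suppose $\ell>0$, and put $d(t)=\ell+(|t|-1)^+$. Say that $\psi$ *has order $q$* if $|\psi^{(i)}|\le Cd^{\,q-i}$ for $0\le i\le r$. Orders add under multiplication. On any interval of length $\ell$ we have the interpolation inequality
$$\ell^i\sup|\varphi^{(i)}|\le C\big(\sup|\varphi|+\ell^{2r}\sup|\varphi^{(2r)}|\big),\qquad 0\le i\le 2r.$$
Hence $|\varphi^{(i)}|\le C\ell^{2r-i}$ on $[-1,1]$. Taylor's formula at $\pm1$ then shows that $\varphi$ has order $2r$ on $[-2,2]$.

Mollify $d$ at scale $\ell/2$. Then use a fixed cutoff to blend the result with the constant $1$ on $3/2\le|t|\le2$, where $1/2\le d\le2$. This gives a smooth $\lambda$ of order $1$, with $cd\le\lambda\le Cd$ and $\lambda=1$ near $\pm2$. Each power $\lambda^q$ has order $q$, so $\psi=\varphi\lambda^{-2r}$ has order $0$.

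Let $t_0$ maximize $|\varphi|$ on $[-1,1]$. Then $|\psi(t_0)|\ge c$. So $|\psi-\psi(t_0)|\le|\psi(t_0)|/2$ on some interval $I\subset[-1,1]$ of length $c\ell$, and a branch of $\log\psi$ has order $0$ on $I$. Let $\theta$ be a smooth function of order $0$ that rises from $0$ to $1$ in the interior of $I$. Define
$$(\psi_1,\psi_2)=\begin{cases}(1,\psi)&\text{to the left of }I,\\ \big(e^{\theta\log\psi},\,e^{(1-\theta)\log\psi}\big)&\text{on }I,\\ (\psi,1)&\text{to the right of }I.\end{cases}$$
Both functions are smooth and have order $0$. Thus $A=\lambda^r\psi_1$ and $B=\lambda^r\psi_2$ have order $r$ and product $\varphi$. The bounds follow because $d\le2$. ∎

### 2.3 Converting a density into atoms

Write $\mathbb G_h=h\mathbb Z\cap[-1/h,1/h]$. We first show that two tiny atoms can keep a Fourier transform away from zero.

**Lemma 2.** *Let $h$ be small enough, and let $\mu$ be a positive measure on $\mathbb G_h$ of mass at most $2$. There are $a,b\in[0,h^6]$ such that $|\hat\mu(t)+a+be^{iht}|\ge h^{20}$ for all $t$.*

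*Proof of lemma 2.* As a function of $\theta=ht$, the modulus in question is even, $2\pi$-periodic and $3h^{-2}$-Lipschitz. Let $M=\lceil10h^{-22}\rceil$. It suffices to make the modulus at least $2h^{20}$ at the points $\theta_j=\pi j/M$, $1\le j<M$.

The map $(a,b)\mapsto a+be^{i\theta_j}$ has Jacobian $\sin\theta_j$. So the pairs that fail for some $j$ have total area at most
$$\sum_{j=1}^{M-1}\frac{4\pi h^{40}}{\sin\theta_j}=O(h^{40}M\log M)=o(h^{12}).$$
The square $[0,h^6]^2$ has area $h^{12}$, so some pair succeeds. ∎

The next lemma turns almost all of a density into atoms without changing the Fourier transform at low frequencies.

**Lemma 3.** *Let $h$ be small enough in terms of $w$, and put $L=h^{-1/4}$. Let $\mu$ be a positive measure on $\mathbb G_h$, possibly zero. Let $m$ be continuous, with $m\ge h^{1/4}w$ and $\|m\|<\infty$. Assume that $\mu+m$ has mass one and that $\hat m$ vanishes outside $[-h^{-1/8},h^{-1/8}]$.*

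*Then there is a positive measure $\nu$ on $\mathbb G_h$ such that, with $m'=m-\nu*\kappa_L$:*

- *(a) $|\hat\mu+\hat\nu|\ge h^{20}$ everywhere;*
- *(b) $|\hat\nu^{(i)}(t)|\le3h^6$ for $0\le i\le r$ whenever $t$ is at distance at least $L/2$ from $(2\pi/h)\mathbb Z$;*
- *(c) $h^2w\le m'\le m+h^5w$, and $\int m'\le C(1+\|m\|)h^\sigma$.*

*In particular, $\mu+\nu+m'$ is a probability measure, and $\hat m'$ vanishes outside $[-L,L]$.*

*Proof of lemma 3.* The function $v(x)=(1-h)\chi(hx)m(x)$ is smooth and supported in $[-1/h,1/h]$. Let $\nu^\circ=h\sum_jv(jh)\delta_{jh}$.

Up to the factor $(1-h)/2\pi$, the transform $\hat v$ is the convolution of $\hat m$ with $h^{-1}\hat\chi(\cdot/h)$. If $|t|\ge L/2$, then $t$ is at distance at least $|t|/2$ from the support of $\hat m$. Since $|\hat m|\le1$ and $\hat\chi$ is a Schwartz function,
$$|\hat v^{(i)}(t)|\le h^{10}t^{-2}\qquad(|t|\ge L/2,\ 0\le i\le r).\tag{5}$$

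Poisson summation gives $\hat\nu^\circ(t)=\sum_j\hat v(t+2\pi j/h)$. Taking $t=0$ shows that $\mu+\nu^\circ$ has mass at most $2$. Apply lemma 2 to $\mu+\nu^\circ$ and set $\nu=\nu^\circ+a\delta_0+b\delta_h$. This gives (a), and (b) follows from (5).

Next,
$$\hat\nu\hat\kappa_L-\hat v=\hat\kappa_L\cdot\Big(a+be^{iht}+\sum_{j\ne0}\hat v(t+2\pi j/h)\Big)-(1-\hat\kappa_L)\hat v .$$
By (5), the value of $N$ on the right side is $O(h^6L)$. By (3), $\|m'-(m-v)\|\le h^5$. Now (c) follows from
$$h^{5/4}w\le hm\le m-v\le m,\qquad \int(m-v)\le h+\|m\|\int_{|x|\ge1/(2h)}w.\qquad∎$$

### 2.4 Splitting off one summand

**Theorem 1.** *Let $f\in\mathcal F$. For every sufficiently small $h\in\{2^{-1},2^{-2},\ldots\}$ there are independent random variables $Z$ and $R$ such that $Z$ takes dyadic rational values, $R$ has a density in $\mathcal F$, and $Z+R$ has density $f$. Moreover, as $h\to0$,*
$$\mathbf P\{Z\notin h\mathbb Z\}\to0,\qquad H(Z\bmod h)\to0,\qquad\Lambda(\lfloor R/h\rfloor)\to0.\tag{6}$$

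*Proof of theorem 1.* Constants may depend on $f$ but not on $h$. Put
$$\gamma=h^{1/4},\qquad L=h^{-1/4},\qquad S=2\pi h^{-2}.$$

Call a function on a subset of $\{|t|\ge h^{-1/8}/2\}$ *negligible* if it and each of its derivatives are $O(|t|^{-n})$ for every $n$, uniformly in $h$. On that set $1/h\le(2|t|)^8$, so these quantities are also $O(h^nt^{-2})$ for every $n$. The function $\hat f$ is negligible. So is $\hat f/\Theta$ whenever $1/\Theta$ and each derivative of $\Theta$ are bounded by powers of $|t|$ or $1/h$.

**Step 1: approximate factors.** Let $\rho$ be the density of $hU+h^{5/4}W$, where $U$ is uniform on $[0,1]$ and $W$ is an independent standard Laplace variable. Thus
$$\hat\rho(t)=\frac{e^{iht}-1}{iht}\cdot\frac1{1+h^{5/2}t^2}.$$
Put $g_0=(1-\gamma)\rho+\gamma\,\rho*f$. By (2),
$$c\gamma w\le g_0\le\rho+C\gamma w.\tag{7}$$

Define $m$ by $\hat m(t)=\chi(h^{1/8}t)\hat f(t)/\hat g_0(t)$. We claim that $\|m-f\|\to0$. By (2) and a geometric series, $\hat f/(1-\gamma+\gamma\hat f)$ is the transform of a function $f_1$ with $\|f_1-f\|=O(\gamma)$. Also
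$$\hat m-\hat f_1=\hat f_1\cdot\chi(h^{1/8}t)\Big(\frac1{\hat\rho}-1\Big)-\big(1-\chi(h^{1/8}t)\big)\hat f_1 .$$
For $|t|\le h^{-1/8}$, the function $1/\hat\rho-1$ and its first $r$ derivatives are $O(h^{7/8})$. So the factor multiplying $\hat f_1$ in the first term has $N=O(h^{3/4})$. The second term is negligible. The claim follows from (2) and (3).

Hence $cw\le m\le Cw$ and $\int m=1$. Apply lemma 3 with $\mu=0$ to obtain $\nu$ and $m'$.

**Step 2: exact factors.** Let
$$\mathcal P=[S,\infty)\cup\bigcup_{j=1}^{1/h}\Big[\frac{2\pi j}h-L,\ \frac{2\pi j}h+L\Big].$$
At each endpoint of $\mathcal P$, attach a *buffer* interval of length $4$ lying outside $\mathcal P$. Let $\mathcal Q$ be the rest of $[0,\infty)$.

The formula for $\hat\rho$ gives $|\hat g_0|\ge h^4$ on $[0,\infty)\setminus\mathcal P$. The derivatives of $\hat g_0$ are bounded outside a fixed interval. Everywhere, $|\hat\nu|\ge h^{20}$ and $|\hat\nu^{(i)}|\le h^{-i}$. Consequently $\hat f/(\hat g_0\hat\nu)$ is negligible on the buffers.

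On each buffer, use lemma 1, after a reflection if necessary, to write $\hat f/(\hat g_0\hat\nu)=AB$ with $A=1$ next to $\mathcal Q$ and $B=1$ next to $\mathcal P$. Define
$$(\Phi,\Psi)=\begin{cases}(\hat f/\hat g_0,\ \hat g_0)&\text{on }\mathcal Q,\\ (\hat\nu B,\ \hat g_0A)&\text{on the buffers},\\ (\hat\nu,\ \hat f/\hat\nu)&\text{on }\mathcal P,\end{cases}$$
and extend both functions to $t<0$ by conjugation. The pieces join smoothly, and $\Phi\Psi=\hat f$.

We first compare $\Psi$ with $\hat g_0$. Their difference vanishes on $\mathcal Q$. Elsewhere, its derivatives of orders $0$ to $r$ are bounded by $C\max_{i\le r}|\hat\rho^{(i)}|$ plus a negligible term. This maximum is $O(hL/j)$ within distance $L+4$ of $2\pi j/h$, and it is $O(h^{-7/2}t^{-3})$ on $[S,\infty)$. Therefore
$$N(\Psi-\hat g_0)=O\Big(hL^2\log\frac1h+h^{-7/2}S^{-2}\Big)=O\Big(h^{1/2}\log\frac1h\Big)=o(\gamma).\tag{8}$$

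We next compare $\Phi$ with
$$\hat\nu+\hat m'=\hat m+\hat\nu(1-\hat\kappa_L).$$
The two agree on $[0,h^{-1/8}/2]$ and on $\mathcal P$. The remaining part of $[0,\infty)$ has length at most $S$. On it, each of $\Phi$, $\hat m$ and $\hat\nu(1-\hat\kappa_L)$ is $O(h^6)$ together with its first $r$ derivatives, either by negligibility or by lemma 3(b). Hence $N(\Phi-\hat\nu-\hat m')=O(h^4)$.

By (3) and lemma 3(c), $\Phi=\hat\nu+\hat m_0$ for a continuous function $m_0$ with
$$h^3w\le m_0\le Cw,\qquad\int m_0\le Ch^\sigma,\qquad \hat m_0=0\text{ outside }[-S,S].$$
Since $\Phi(0)=1$, the measure $\nu+m_0$ is a probability measure.

**Step 3: making the first factor discrete.** Put $h_n=h^{100^n}$, $L_n=h_n^{-1/4}$ and $\mu_0=\nu_0=\nu$. For $n=1,2,\ldots$, apply lemma 3 to $(h_n,\mu_{n-1},m_{n-1})$. Call its outputs $\nu_n$ and $m_n$, and let $\mu_n=\mu_{n-1}+\nu_n$.

The hypotheses hold at each stage. Indeed $m_{n-1}\ge h_{n-1}^3w$, and $\hat m_{n-1}(t)=0$ for $|t|>2\pi h_{n-1}^{-2}$. By lemma 3(c), $\|m_n\|\le C$ and $\int m_n\le Ch_n^\sigma$. So $\mu=\sum_{n\ge0}\nu_n$ is a probability measure on the dyadic rationals, and $\mu_n+m_n\to\mu$ in total variation.

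Stage $n$ adds $\hat\nu_n(1-\hat\kappa_{L_n})$ to the transform, and this vanishes for $|t|\le L_n/2$. Hence $\hat\mu=\hat\mu_n+\hat m_n$ for $|t|\le L_{n+1}/2$. In particular, $\hat\mu=\Phi$ for $|t|\le L_1/2$, and $\hat\mu$ is smooth for $|t|>S$. For $n\ge1$,
$$\hat\mu=\hat\mu_{n-1}+\hat\nu_n(1-\hat\kappa_{L_n})\qquad\text{on }L_n/2\le|t|\le L_{n+1}/2 .$$

If $|t|\ge L_n$, this has modulus at least $h_n^{20}$ by lemma 3(a). Otherwise its modulus is at least $h_{n-1}^{20}-3h_n^6\ge h_n^{20}$, by lemma 3(a) and (b). Its $i$-th derivative is $O(h_n^{-i})$. On this range $1/h_n\le(2|t|)^4$, so uniformly in $h$,
$$|\hat\mu(t)|\ge(2|t|)^{-80},\qquad|\hat\mu^{(i)}(t)|\le C_i|t|^{4i}\qquad(|t|\ge L_1/2).$$
For $S\le|t|\le L_1/2$ we have $\hat\mu=\hat\nu$. Thus $\hat f/\hat\mu$ is negligible on $|t|\ge S$.

**Step 4: the second factor.** Define $\Theta=\Psi$ for $|t|\le L_1/2$ and $\Theta=\hat f/\hat\mu$ for $|t|\ge S$. The two definitions agree on the overlap, and $\hat\mu\Theta=\hat f$ everywhere.

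Since $\Theta-\Psi$ is negligible, (8) gives $N(\Theta-\hat g_0)=o(\gamma)$. By (3) and (7), $\Theta=\hat g$ for a continuous $g$ with
$$c\gamma w\le g\le\rho+C\gamma w.\tag{9}$$
Also $\int g=\Theta(0)=1$. Because $\rho$ is bounded with exponential tails and $\Theta$ is negligible on $|t|\ge S$, we have $g\in\mathcal F$. Let $Z$ and $R$ be independent with laws $\mu$ and $g$. Then $Z+R$ has density $f$.

**Step 5: the limits (6).** Draw $Z$ by first choosing the index $I$ of a component $\nu_I$. For $n\ge1$,
$$\mathbf P\{I=n\}\le\int m_{n-1}\le Ch_{n-1}^\sigma .$$
So $\Lambda(I)\to0$, which gives the first limit and also $H(I)\to0$. Given $I=n$, the variable $Z\bmod h$ takes at most $h/h_n$ values. Hence
$$H(Z\bmod h)\le H(I)+C\sum_{n\ge1}h_{n-1}^\sigma\log_2\frac1{h_n}\to0 .$$
Finally, by (9),
$$\Lambda(\lfloor R/h\rfloor)\le\Lambda\big(\lfloor U+h^{1/4}W\rfloor\big)+C\gamma\int w(x)\log_2\Big(2+\frac{|x|}h\Big)dx .$$
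The first term tends to zero by dominated convergence. The second is $O(\gamma\log(1/h))$. ∎

### 2.5 The infinite series

Given integers $k_1<k_2<\cdots$ and random variables $X_1,X_2,\ldots$, define
$$B_1=[X_1]_{k_1},\qquad B_j=[X_j]_{k_j}-[X_j]_{k_{j-1}}\quad(j\ge2),\qquad\Delta_j=X_j-B_j .$$
For $j\ge2$, the *block* $B_j$ consists of the binary digits of $X_j$ in positions $k_{j-1}+1,\ldots,k_j$. We call $\Delta_j$ the *stray part* of $X_j$.

**Theorem 2.** *Let $f\in\mathcal F$ and $\eta>0$. There are integers $0<k_1<k_2<\cdots$ and independent random variables $X_j$ with dyadic rational values such that $X=\sum_jX_j$ converges almost surely, $X$ has density $f$, and*
$$\sum_{j\ge1}\Big(\mathbf P\{\Delta_j\ne0\}+H(\Delta_j)\Big)\le\eta,\qquad H(B_1)\le H(f)+k_1+\eta .$$
*In particular, with probability at least $1-\eta$, we have $X_1+\cdots+X_n=[X]_{k_n}$ for all $n$.*

*Proof of theorem 2.* Choose a decreasing sequence $\eta_j>0$ with $\sum_j(\eta_j+\omega(3\eta_j))\le\eta/5$. Apply theorem 1 to $f$, then to the density of the remainder, and so on. At stage $j$ take $h=2^{-k_j}$, with $k_j$ larger than its predecessors and so large that the three quantities in (6) are at most $\eta_j$.

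The density $f$ is bounded and has a finite logarithmic moment. So a variable $X$ with density $f$ has $H([X]_k)-k\to H(f)$, by the theorem of Rényi and Csiszár (see [15], [4]). We may therefore also require $H([X]_{k_1})\le H(f)+k_1+\eta/2$.

Let the $X_j$ be independent, with the discrete laws so obtained. The $n$-th remainder lies in $[0,2^{-k_n})$ with probability at least $1-\eta_n$. Hence $X_1+\cdots+X_n$ converges in distribution to $f$. By Lévy's equivalence theorem, the series converges almost surely. The same argument shows that $R_n=\sum_{j>n}X_j$ has the law of the $n$-th remainder.

Put
$$V_j=X_j\bmod2^{-k_j},\qquad J_j=\lfloor2^{k_j}R_{j-1}\rfloor-\lfloor2^{k_j}X_j\rfloor,$$
and, for $j\ge2$, put $D_j=\lfloor2^{k_{j-1}}X_j\rfloor$. From $R_{j-1}=X_j+R_j$ we get
$$|J_j|\le\big|\lfloor2^{k_j}R_j\rfloor\big|+\mathbf 1\{V_j\ne0\},\qquad|D_j|\le\big|\lfloor2^{k_{j-1}}R_{j-1}\rfloor\big|+|J_j| .$$
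Hence $\Lambda(J_j)\le2\eta_j$ and $\Lambda(D_j)\le3\eta_{j-1}$.

Now $\Delta_1=V_1$, and $\Delta_j=2^{-k_{j-1}}D_j+V_j$ for $j\ge2$. By (4), the sum in the theorem is at most $\sum_j(5\eta_j+\omega(3\eta_j))\le\eta$. Also
$$H(B_1)\le H([X]_{k_1})+H(J_1)\le H(f)+k_1+\eta .$$

If all the stray parts vanish, then $X_1+\cdots+X_n\in2^{-k_n}\mathbb Z$ and $0\le R_n\le2^{-k_n}$ for all $n$. The event $R_n=2^{-k_n}$ has probability zero, which gives the last assertion. ∎

### 2.6 The number of random bits

For $k\ge k_1$, put $Y_j=\Delta_j+[B_j]_k$. We thus discard the block digits beyond position $k$ and keep every stray part. The $Y_j$ are independent.

Since $Y_j=\Delta_j$ as soon as $k_{j-1}\ge k$, the Borel–Cantelli lemma shows that almost surely only finitely many $Y_j$ are nonzero. The whole sequence $(Y_j)$ is therefore a discrete random variable. As in [4], we assume access to the probabilities of the discrete laws to be sampled.

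> **Procedure 1.** Convolutional sampling with accuracy $\epsilon=2^{-k-1}$
>
> 1. Generate $(Y_j)_{j\ge1}$ with the algorithm of Knuth and Yao [9].
> 2. Return $Y=\epsilon+\sum_jY_j$.

**Corollary 1.** *Let $f\in\mathcal F$, let $\eta$ and $k_1$ be as in theorem 2, and let $\epsilon=2^{-k-1}$ with $k\ge k_1$. Then procedure 1 is an $\epsilon$-sampling algorithm for $f$, and*
$$\mathbf E(T)-2\ \le\ \sum_jH(Y_j)\ \le\ H(f)+\log_2\frac1{2\epsilon}+2\eta .$$

*Proof of corollary 1.* The difference $X-\sum_jY_j$ contains exactly one binary digit for each position beyond $k$. It therefore lies in $[0,2^{-k}]$, and $|X-Y|\le\epsilon$.

The variables $[B_j]_k$ with $j\ge2$ contain $k-k_1$ digits in total. Hence
$$\sum_jH(Y_j)\le H(B_1)+(k-k_1)+\sum_jH(\Delta_j)\le H(f)+k+2\eta .$$
The algorithm of Knuth and Yao reads on average at most two bits more than the entropy of its output. ∎

**Remark 1.** If $n$ independent copies are generated together, the additive $2$ becomes $2/n$ per copy. The cost per variate is then within $2\eta+2/n$ of (1). A small accuracy that is not a power of two costs at most one more bit.

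## 3 Densities outside the class

Section 3.1 gives three short obstructions that delimit theorem 2. Section 3.2 settles the gamma family by an explicit construction.

### 3.1 Obstructions

**Theorem 3.** *Let $X$ have density $f$.*

1. *If $f$ is essentially unbounded, but bounded outside every neighbourhood of a single point, then $f$ is not convolutional.*
2. *Suppose $\mathbf E(e^{s|X|})<\infty$ for some $s>0$. If $\hat f$ has a real zero, and only finitely many zeros in the strip $|\operatorname{Im}z|<s$, then $f$ is not convolutional.*
3. *If $X=Z+R$ is standard Cauchy, with $Z$ discrete and independent of $R$, then $R$ is unbounded.*

*Proof of theorem 3.* For part 1, suppose $X=Z+R$ with independent terms, where $Z$ has atoms $x_1\ne x_2$ of masses $p_1,p_2$. Then $R$ has a density that is at most $\min_if(y+x_i)/p_i$ at almost every $y$. This minimum is bounded. So $f$ is essentially bounded, a contradiction.

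For part 2, suppose $f$ is convolutional and $\hat f(t_0)=0$. The characteristic functions of the remainders tend to $1$ at $t_0$. So some partial sum $Z$ has a characteristic function $\phi(z)=\sum_np_ne^{ix_nz}$ that vanishes at $t_0$.

Since $\mathbf E(e^{\pm sX})=\mathbf E(e^{\pm sZ})\,\mathbf E(e^{\pm s(X-Z)})$, the series for $\phi$ converges absolutely and uniformly in the strip. For the same reason, every zero of $\phi$ in the strip is a zero of $\hat f$. Dirichlet's approximation theorem gives $\tau_m\to\infty$ with $\phi(\cdot+\tau_m)\to\phi$ uniformly in the strip. By Hurwitz's theorem, $\phi$ has a zero near $t_0+\tau_m$ for every large $m$, a contradiction.

For part 3, the characteristic function $\phi$ of $Z$ is almost periodic. So there are $c,C>0$ such that every interval of length $C$ contains an interval of length $c$ on which $|\phi|\ge1/2$. On these intervals the characteristic function $\psi$ of $R$ satisfies $|\psi(t)|\le2e^{-|t|}$. Hence
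$$\int\frac{\log|\psi(t)|}{1+t^2}\,dt=-\infty .$$
If $|R|\le M$, then $e^{iMz}\psi(z)$ is a nonzero bounded analytic function in the upper half-plane. The logarithmic integral of such a function is finite, a contradiction. ∎

**Remark 2.** Power tails cannot be replaced by exponential tails in theorem 2. Let $q(x)=1/(\pi\cosh x)$ and $f=q+q''/2$. Since $|q''|\le q$, this is a smooth density comparable to $e^{-|x|}$. Its transform $(1-t^2/2)/\cosh(\pi t/2)$ is a Schwartz function whose only complex zeros are $\pm\sqrt2$, so part 2 applies.

Smoothness cannot simply be dropped either: part 1 applies to the density proportional to $|x|^{-1/2}/(1+x^2)$. Finally, part 3 shows that for the Cauchy law infinitely many stray parts must be nonzero with positive probability.

### 3.2 The gamma law

We use Kaluza's theorem [8]: if $u_m>0$ for all $m\ge0$ and $u_m^2\le u_{m-1}u_{m+1}$ for all $m\ge1$, then, as formal power series,
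$$\Big(\sum_{m\ge0}u_mz^m\Big)^{-1}=\frac1{u_0}-\sum_{n\ge1}p_nz^n\qquad\text{with all }p_n\ge0 .$$

**Lemma 4.** *Let $0<\beta<1$ and $A=2/(2^\beta-1)$, and let $b$ be a positive integer with $b^\beta\ge A$. Put $G(z)=\sum_{n\ge0}(A+n^\beta)z^n$. Then the power series $K(z)=G(z)/G(z^b)$ has nonnegative coefficients.*

*Proof of lemma 4.* Write $G(z)=\sum_{i=0}^{b-1}z^iG_i(z^b)$, where $G_i(z)=\sum_{m\ge0}(A+(i+bm)^\beta)z^m$. It suffices to show that each $G_i/G$ has nonnegative coefficients.

For $x\ge1$, let
$$\psi(x)=x^\beta-(x-1)^\beta=\beta\int_0^1(x-y)^{\beta-1}dy .$$
This function is decreasing, and it is log-convex because it is a mixture of log-convex functions. The coefficients of $(1-z)G(z)$ are $u_0=A$ and $u_m=\psi(m)$ for $m\ge1$. Since $u_0u_2=2\ge u_1^2$, Kaluza's theorem applies to them.

The coefficients of $(1-z)G_i(z)$ are $\lambda_mu_m$, where
$$\lambda_0=1+\frac{i^\beta}A,\qquad\lambda_m=b^\beta\,\frac{\psi(m+i/b)}{\psi(m)}\quad(m\ge1).$$
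Log-convexity gives $\lambda_1\le\lambda_2\le\cdots$. Moreover $\lambda_0\le2b^\beta/A=b^\beta\psi(2)\le\lambda_1$.

The constant term of $G_i/G$ is $\lambda_0>0$. For $m\ge1$, its $m$-th coefficient is
$$\frac{\lambda_mu_m}{u_0}-\sum_{n=1}^mp_n\lambda_{m-n}u_{m-n}\ \ge\ \lambda_m\Big(\frac{u_m}{u_0}-\sum_{n=1}^mp_nu_{m-n}\Big)=0.\qquad∎$$

**Theorem 4.** *The gamma law, with density $x^{a-1}e^{-x}/\Gamma(a)$ on $(0,\infty)$, is convolutional if and only if $a\ge1$.*

*Proof of theorem 4.* The case $a<1$ is part 1 of theorem 3. The case $a=1$ is the expansion of the exponential law into independent digits [4, 13]. Two independent series can be added term by term, so it remains to treat $a=1+\beta$ with $0<\beta<1$.

Let $K(z)=\sum_nK_nz^n$ be as in lemma 4. It converges on $[0,1)$, because $G(z)=K(z)G(z^b)$ and all coefficients are nonnegative. Take independent random variables with
$$\mathbf P\{X_0=n\}=\frac{(A+n^\beta)e^{-n}}{G(e^{-1})},\qquad\mathbf P\Big\{X_j=\frac n{b^j}\Big\}=\frac{K_ne^{-n/b^j}}{K(e^{-1/b^j})}\qquad(n\ge0,\ j\ge1).$$
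Their Laplace transforms telescope. For $s\ge0$,
$$\mathbf E\big(e^{-s(X_0+\cdots+X_j)}\big)=\frac{G(e^{-(1+s)/b^j})}{G(e^{-1/b^j})}.$$
A Riemann sum shows that $G(e^{-x})\sim\Gamma(a)x^{-a}$ as $x\to0^+$. So the right side tends to $(1+s)^{-a}$, the Laplace transform of the gamma law. Lévy's equivalence theorem gives almost sure convergence. ∎

**Remark 3.** The chi-square law with $n$ degrees of freedom is therefore convolutional exactly when $n\ge2$. For $n=3$ one may take $b=24$.

## 4 Conclusion and further research

The convolution method reaches every density in $\mathcal F$ at almost no cost in entropy, and it reaches every gamma law with a bounded density. Several questions remain.

1. Is the Cauchy law a series of independent *two-valued* random variables?
2. Theorem 2 holds for power tails and fails for exponential tails. Does an analogue hold for tails such as $e^{-\sqrt{|x|}}$?
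3. How much smoothness is needed? Is every continuous density comparable to $w$ convolutional?
4. Lemma 2 uses the fact that a slightly moved plane curve misses the origin. Does theorem 2 extend to $\mathbb R^d$, where zeros of characteristic functions can survive perturbation?
5. Theorem 4 comes with no analogue of corollary 1. Do gamma laws of shape $a>1$ have convolutional samplers within a constant of (1)?

## References

[1] S. D. Chatterji. Certain induced measures and the fractional dimensions of their "supports". *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 3 (1964), 184–192.

[2] P. J. Cohen. Factorization in group algebras. *Duke Math. J.* 26 (1959), 199–205.

[3] H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41 (1936), 405–414.

[4] L. Devroye and C. Gravel. Random variate generation using only finitely many unbiased, independently and identically distributed random bits. arXiv:1502.02539.

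[5] I. W. Herbst, J. Møller and A. M. Svane. How many digits are needed? *Methodol. Comput. Appl. Probab.* 26 (2024).

[6] B. Jessen and A. Wintner. Distribution functions and the Riemann zeta function. *Trans. Amer. Math. Soc.* 38 (1935), 48–88.

[7] S. Kakutani. On equivalence of infinite product measures. *Ann. of Math.* 49 (1948), 214–224.

[8] Th. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Math. Z.* 28 (1928), 161–170.

[9] D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*, Academic Press, 1976, 357–428.

[10] M. N. Kolountzakis and N. Lev. On non-periodic tilings of the real line by a function. *Int. Math. Res. Not.* (2016), 4588–4601.

[11] T. Lewis. The factorization of the rectangular distribution. *J. Appl. Probab.* 4 (1967), 529–542.

[12] Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors.* American Mathematical Society, 1977.

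[13] G. Marsaglia. Random variables with independent binary digits. *Ann. Math. Statist.* 42 (1971), 1922–1929.

[14] M. Pratsiovytyi, D. Karvatskyi and O. Makarchuk. Infinite Bernoulli convolutions generated by multigeometric series and their properties. arXiv:2603.11310.

[15] A. Rényi. On the dimension and entropy of probability distributions. *Acta Math. Acad. Sci. Hungar.* 10 (1959), 193–215.
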